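# When can a poll give every party the same margin of error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagerås and Lindholm noticed that one version of their list method for sensitive multiple choice questions estimates the support of all $N$ parties with the same variance, whatever the true support is. We ask which surveys have this property under maximum likelihood estimation, among all designs that are fixed in advance and have finitely many possible answers. The asymptotic variances agree for every distribution of preferences exactly when each respondent is given one of $N-1$ yes/no questions of a special kind, possibly with noise. Hence $N$ must be even, and at most one bit is divulged. With $n$ respondents and uniform preferences the common asymptotic variance is at least $(1-1/N)^2/n$, and this is attained if and only if a Hadamard matrix of order $N$ exists. For $N\equiv2\pmod4$, $N\ge6$, the bound rises by the factor $(N+2)/(N-2)$, and it is attained if and only if a conference matrix of order $N$ exists. For every even $N$ we construct $N-1$ ordinary lists with a common margin, whose variance at uniform preferences is $(1+o(1))/n$ as $N\to\infty$.

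## 1 Introduction

An opinion poll is usually published with a single margin of error. When respondents are asked directly this is a simplification, since a party with support $p_i$ is estimated with variance $p_i(1-p_i)/n$.

In the list method of Lagerås and Lindholm [9], a respondent only says whether her party is on a list that she is shown. Their Proposition 1 concerns the *complete design*, in which the number $N$ of parties is even and all ways of halving the parties are used equally often. It states that their estimator then has the same variance for every party, however unequal the parties are. A method introduced for the sake of anonymity thus makes the single margin of error correct.

This raises the question of which surveys have a common margin of error. The complete design needs 126 lists for ten parties, it is not available for nine, and it is much less precise than direct questioning. One might hope to avoid these drawbacks with other lists, or with a randomised response technique in the tradition of Warner [16].

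We answer the question for all designs in the multinomial framework of [9, Section 3], that is, designs that are fixed in advance and have finitely many possible answers. Margins are those of the maximum likelihood (ML) estimator in large samples. It turns out that a common margin forces the survey to consist of exactly $N-1$ yes/no questions, possibly with noise, and each respondent is given one of them (Theorem 1). The one-bit anonymity of the list method is therefore a consequence of the common margin. For odd $N$ there is no such design.

We then ask how small the common margin can be at uniform preferences. Theorem 2 gives two lower bounds, and shows that attaining them is equivalent to the existence of Hadamard matrices and of conference matrices, respectively. Theorem 3 shows that ordinary lists are asymptotically optimal along all even $N$, without assuming any conjecture on such matrices. For the ten alternatives in the Swedish election of 2014, a design that is optimal in this sense consists of nine lists of four parties, which can be read off a $3\times3$ grid.

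To our knowledge, [9, Proposition 1] is the only earlier result on margins that agree for every distribution of preferences. Likelihood theory for answers that are subsets is developed in [15]. Work on one-bit and private estimation, such as [1, 11, 12], concerns the total error in the worst case. We return to this work, and to the combinatorial ingredients that we borrow, in Section 4.3.

## 2 Designs and margins of error

There are $N\ge3$ parties. Let $\Delta$ be the set of probability vectors $p$ with positive entries, $\bar p$ the uniform vector, and $E$ the space of vectors in $\mathbb R^N$ with sum zero. We write $v(i)$ for the entries of a vector $v$, and $v(S)=\sum_{i\in S}v(i)$. Further, $e_i$ is a unit vector, $\mathbf 1_S$ an indicator vector, and $\mathbf 1$ and $J$ are the vector and matrix of ones. A *sign vector* has all entries $\pm1$.

A *design* is a non-negative matrix $A$ with $N$ columns, rank $N$, column sums one, and finitely many rows $a_r\ne0$. A respondent with true preference $T=i$ gives the answer $R=r$ with probability $a_r(i)$. If fixed fractions $\alpha_l$ of the respondents follow different protocols $A_l$, then $A$ is obtained by stacking the matrices $\alpha_lA_l$, as in [9, Lemma 1]. A *list design* with lists $S_l$ thus has the rows $\alpha_l\mathbf 1_{S_l}$ and $\alpha_l(\mathbf 1-\mathbf 1_{S_l})$.

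The Fisher information per respondent is the quadratic form
$$
\mathcal I_p(v)=\sum_r\frac{(a_r\cdot v)^2}{a_r\cdot p},\qquad v\in E .
$$
Let the columns of $B$ be a basis of $E$, let $F(p)$ be the matrix of $\mathcal I_p$ in that basis, and put
$$
C(p)=B\,F(p)^{-1}B' .
$$
This does not depend on $B$. With $n$ respondents the ML estimator is asymptotically Gaussian with covariance $C(p)/n$, see e.g. [4, Ch. 14]. We say that the design has a *common margin* if
$$
C_{11}(p)=\dots=C_{NN}(p)\qquad\text{for all }p\in\Delta .
$$

**Remark 1.** The estimator in [9] is a least squares estimator. It is described there as an ML estimator, but the two differ in general. Take the complete design with $N\ge6$, and let $p\to(\frac12,\frac12,0,\dots,0)$. The vector $e_3$ is a linear combination of the indicators of the $N/2$-subsets $S$ of $\{3,\dots,N\}$. Each such $S$ contributes a fixed multiple of $v(S)^2/p(S)$ to $\mathcal I_p(v)$, and $p(S)\to0$. Hence $C_{33}(p)=\max_v v(3)^2/\mathcal I_p(v)\to0$. On the other hand $C_{11}(p)\ge p_1(1-p_1)$, since no design is more informative than direct questioning. The ML margins of the complete design can therefore be arbitrarily unequal. Least squares is treated separately in Proposition 1.

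## 3 The designs with a common margin

A *sign basis* is a basis $t_1,\dots,t_{N-1}$ of $E$ that consists of sign vectors. The vectors orthogonal to all $t_m$ with $m\neq l$ form a plane containing $\mathbf 1$. So there is a unique vector $\pi_l$, with smallest entry 0 and largest entry 1, such that
$$
\pi_l\cdot t_m=0\quad(m\ne l),\qquad d_l:=\pi_l\cdot t_l>0 .
$$
By *question $l$* we mean the yes/no question to which a supporter of party $i$ replies yes with probability $\pi_l(i)$. If $\pi_l=\mathbf 1_{S_l}$, it is the ordinary question about the list $S_l$. The overall probability of a yes is $u_l=\pi_l\cdot p$.

The classification rests on the following lemma, which turns an identity between two variances into a condition on the rows of $A$.

**Lemma 1.** *Suppose that $C_{ii}=C_{jj}$ on a non-empty open subset of $\Delta$. If $N-2$ rows of $A$ are linearly independent as functionals on $E$, and $t$ spans their common kernel in $E$, then $|t(i)|=|t(j)|$.*

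**Theorem 1.** *For a design $A$ the following are equivalent.*

*(a) The diagonal entries of $C(p)$ agree on some non-empty open subset of $\Delta$.*

*(b) The design has a common margin.*

*(c) There are a sign basis, positive weights $\alpha_l$ with sum one, and a partition of the answers into classes $\mathcal R_1,\dots,\mathcal R_{N-1}$, such that*
$$
a_r=\alpha_l\big(y_r\pi_l+z_r(\mathbf 1-\pi_l)\big),\qquad r\in\mathcal R_l ,
$$
*where $y$ and $z$ are probability distributions on each class.*

*In this case*
$$
C_{ii}(p)\ge\sum_{l=1}^{N-1}\frac{u_l(1-u_l)}{\alpha_ld_l^2},\tag{1}
$$
*with equality if $y_rz_r=0$ for all $r$.*

Condition (c) says that the respondent is given question $l$ with probability $\alpha_l$, and that her reply may be scrambled further before it is reported. Equality holds in (1) if it is reported as it is. All proofs are given in Appendix A.

**Corollary 1.** *Let $A$ be a design with a common margin.*

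*(i) $N$ is even.*

*(ii) The mutual information $I[T;R]$ is at most one bit, for every $p$.*

*(iii) If every row of $A$ is a multiple of an indicator vector, then the proper subsets that occur are exactly $N-1$ lists and their complements. In particular, the pair method of [9] and the complete design have a common margin only for $N=4$.*

For list designs, the parity obstruction remains under least squares.

**Proposition 1.** *In a list design, let $n_l$ respondents see the list $S_l$, and let $\hat u_l$ be the fraction of them who say yes. For fixed weights $w_l>0$, let $\hat p$ minimise $\sum_lw_l(\hat u_l-p(S_l))^2$ subject only to $\sum_ip_i=1$, so that $\hat p=c_0+\sum_lc_l\hat u_l$ with fixed vectors $c_0$ and $c_l\in E$. The variances of $\hat p_1,\dots,\hat p_N$ agree for all $p\in\Delta$ if and only if each $c_l$, $l\geq 1$, is a multiple of a sign vector. This is impossible for odd $N$.*

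When all lists have $N/2$ parties, the estimator of [9] is the case $w_l=\alpha_l^2$. In the complete design, symmetry makes $c_l$ a multiple of $2\cdot\mathbf 1_{S_l}-\mathbf 1$, which recovers [9, Proposition 1].

## 4 Lists with a common margin

### 4.1 List systems

We now look for sign bases whose questions are ordinary lists, so that the respondent needs no randomisation device. We leave one party, denoted $\infty$, off all lists.

A *system* on a finite set $V$ consists of $|V|$ pairs $(S_l,t_l)$, where $S_l\subseteq V$ and $t_l$ is a sign vector on $V$, such that
$$
t_l(V)=\pm1,\qquad t_m(S_l)=0\quad(m\ne l),\qquad d_l:=t_l(S_l)>0 .
$$
Putting $t_l(\infty)=-t_l(V)$ gives a sign basis for $N=|V|+1$ parties, with $\pi_l=\mathbf 1_{S_l}$. If $n_l$ respondents see $S_l$, then
$$
\hat p=e_\infty+\sum_l\frac{\hat u_l}{d_l}\,t_l
\qquad\text{is unbiased, with}\qquad
\operatorname{Var}[\hat p_i]=\sum_l\frac{u_l(1-u_l)}{n_ld_l^2}.\tag{2}
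$$
This is the ML estimator whenever its entries are non-negative. Its variances agree exactly, for all $n_l\ge1$, so the lists need not receive equally many replies.

Call a system *tight* if $t_l(V)=1$ and $t_l=1$ on $S_l$ for all $l$. Then $d_l=|S_l|$. We use four sources of tight systems.

**Cycles.** Let $V=\mathbb Z_v$ with $v\ge3$ odd. Put $S_l=\{l,l+1\}$ and $t_l(l+1+j)=(-1)^j$ for $0\le j<v$. This gives a common margin for every even $N$.

**Hadamard matrices.** These are square $\pm1$ matrices with orthogonal rows. Take one of order $M$ with constant first row. Choose the signs of the other rows $t_l$ so that $t_l(\infty)=-1$, and let $S_l=\{i:t_l(i)=1\}$. The lists have $M/2$ parties.

**Conference matrices.** These have orthogonal rows, zero diagonal and $\pm1$ elsewhere. One of order $N\equiv2\pmod4$ can be made symmetric by changing signs of rows and columns [6], and we may take its first row and column to be non-negative. Deleting them leaves a symmetric matrix $Q$ with $Q\mathbf 1=0$ and $Q^2=(N-1)I-J$. Let $t_l$ be row $l$ of $Q+I$, and let $S_l=\{i:Q_{li}=1\}$. Since
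$$
\tfrac12(Q-I+J)(Q+I)=(N/2-1)\,I,
$$
this is a tight system with lists of $N/2-1$ parties.

**Products.** Tight systems on $V$ and $V'$ give the tight system $(S_l\times S'_m,\ t_l\otimes t'_m)$ on $V\times V'$.

### 4.2 The smallest common margin

As in [9], we use uniform preferences as a benchmark. For even $N$, let $\sigma_N^2$ be the infimum of $C_{11}(\bar p)$ over all designs with a common margin. By (1) and the Cauchy–Schwarz inequality,
$$
\sigma_N=\min_{\text{sign bases}}\ \sum_{l=1}^{N-1}\kappa_l,\qquad 
\kappa_l:=\frac{\sqrt{\bar u_l(1-\bar u_l)}}{d_l},\quad \bar u_l:=\pi_l\cdot\bar p ,\tag{3}
$$
and the best weights $\alpha_l$ are proportional to $\kappa_l$. The cycle gives $C_{11}(\bar p)=(1-1/N)^2(N-2)/2$, which is far from optimal for large $N$.

**Theorem 2.** *Let $N\ge4$ be even.*

*(a) We have $\sigma_N^2\ge(1-1/N)^2$, with equality if and only if there is a Hadamard matrix of order $N$.*

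*(b) If $N\equiv2\pmod 4$, then*
$$
\sigma_N^2\ge\Big(1-\frac1N\Big)^2\,\frac{N+2}{N-2},
$$
*with equality if and only if there is a conference matrix of order $N$.*

*In both cases of equality, the minimum is attained by $N-1$ ordinary lists with equal weights.*

The Hadamard conjecture is thus equivalent to the statement that $\sigma_N=1-1/N$ whenever 4 divides $N$. For $N\equiv2\pmod4$, a conference matrix exists if $N-1$ is a prime power [13], and only if $N-1$ is a sum of two squares [3]. Theorem 2 therefore determines $\sigma_N$ for all even $N\le20$, and shows that the bound in (b) is strict for $N=22$.

The next result shows that a missing matrix costs little when $N$ is large.

**Theorem 3.** *For every even $N\ge4$ there is a design with $N-1$ ordinary lists and a common margin. These designs can be chosen so that*
$$
C_{11}(\bar p)\le1+O(N^{-1/16}).
$$
*In particular, $\sigma_N\to1$ as $N\to\infty$ through the even numbers.*

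The construction starts from a Hadamard matrix of order slightly below $N$. A small fraction of its lists is replaced by short lists taken from a cycle. The missing parties are then supplied by small systems, whose lists are joined to the short lists so that all the equations for a system still hold exactly.

**Remark 2.** Suppose that the parties are assigned at random to the positions of a system. Since $u_l(1-u_l)=\sum_{i\in S_l,\,j\notin S_l}p_ip_j$, its expected value is $\bar u_l(1-\bar u_l)(1-\|p\|^2)/(1-1/N)$. For every $p$, the average of $C_{11}(p)$ over assignments is therefore
$$
\frac{1-\|p\|^2}{1-1/N}\,C_{11}(\bar p)\le C_{11}(\bar p).
$$
The same identity turns the least squares variance of the complete design, computed in [9], into $(1-1/N)(1-\|p\|^2)/n$.

### 4.3 On relations to other methods

The optimality of Hadamard matrices in weighing experiments goes back to Hotelling [7], and Raghavarao [14] used conference matrices for the same purpose. Hadamard matrices and resolutions of block designs are used for private estimation with little communication in [1, 11]. Nam, Tan and Lee [12] show that with one bit per respondent the minimax total squared error is asymptotically $(N-1)^2/(Nn)$. Once Theorem 1 has reduced our problem to yes/no questions, the inequality in Theorem 2(a) is the counterpart of their bound. In their work the restriction to one bit is an assumption, whereas here it is a conclusion.

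The building blocks in Section 4.1 are known in another language. A tight system whose lists all have size $d$ gives a factorisation of $\frac d2(J-I)$ into two 0–1 matrices. Kreher, Li and Stinson [8] study such factorisations over groups, and obtain them from difference sets, partial difference sets and products. Martínez-Rivera [10] gives necessary conditions for a 0–1 matrix to have an inverse whose entries share one modulus. For a system the modulus only has to be constant within each column, and Theorem 3 uses this freedom.

Theorem 3 is close in spirit to the result of Alexeev, Jasper and Mixon [2] that $\pm1$ matrices with condition number $1+o(1)$ exist in every order. Like them, we rely on Craigen's theorem [5] on the orders of Hadamard matrices. Their random rounding gives approximate orthogonality, while a common margin requires exact equations, so the construction is different.

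## 5 Evaluation: the Swedish general election of 2014

The example in [9] has nine named parties and the alternative "other" (O). Leave O off all lists and place the named parties in a grid:
$$
\begin{matrix}\text{SD}&\text{MP}&\text{C}\\ \text{V}&\text{S}&\text{FP}\\ \text{KD}&\text{FI}&\text{M}\end{matrix}
$$
For each cell $l$, let $S_l$ consist of the four other parties in its row or column. This is a conference system for $N=10$, so by Theorem 2 it attains $\sigma_{10}^2=1.215$.

The estimator (2) is easy to compute by hand. For a named party, add the yes-fractions of the five cells in its row and column, subtract those of the other four cells, and divide by four. With equal weights, all ten estimates have variance $\frac{9}{16n}\sum_lu_l(1-u_l)$.

Table 1 gives the lists and their support in the election, and Table 2 compares the design with the complete design. A standard deviation of one percentage point needs about 10 900 respondents, against about 7 300 for the complete design with least squares. In return there are nine lists instead of 126, and the margins agree under ML estimation and under any allocation. The least privacy retained by a supporter of the Sweden Democrats (SD), the sensitive alternative in [9], rises from 1.07 to 1.36 bits.

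## 6 Concluding remarks

Among designs fixed in advance with finitely many answers, a common ML margin of error is possible exactly when the number of parties is even. It limits the divulged information to one bit. At uniform preferences it multiplies the variance of direct questioning by at least $N-1$, and ordinary lists achieve this factor asymptotically.

We have not determined $\sigma_N$ exactly for orders with neither a Hadamard matrix nor a conference matrix, the first being 22, and we do not expect the exponent $1/16$ to be sharp. Adaptive designs and continuous answers are not covered by Theorem 1.

## A Proofs

**Proof of Lemma 1.** For a set $H=\{r_1<\dots<r_{N-2}\}$ of answers, define $t_H$ by
$$
t_H\cdot x=\det(B'a_{r_1},\dots,B'a_{r_{N-2}},B'x),\qquad x\in\mathbb R^N .
$$
Then $t_H\in E$, because $B'\mathbf 1=0$. If the rows in $H$ are independent on $E$, then $t_H$ spans their common kernel in $E$. Otherwise $t_H=0$.

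We have $F(p)=\sum_rB'a_ra_r'B/(a_r\cdot p)$, and the Cauchy–Binet formula gives
$$
x'C(p)x\,\det F(p)=\det\big(F(p)+B'xx'B\big)-\det F(p)=\sum_H\frac{(t_H\cdot x)^2}{\prod_{r\in H}a_r\cdot p}.
$$
By hypothesis, the rational function
$$
\Phi(p)=\sum_H\frac{t_H(i)^2-t_H(j)^2}{\prod_{r\in H}a_r\cdot p}
$$
vanishes on an open subset of the hyperplane $\mathbf 1\cdot p=1$. It therefore vanishes at every point of this hyperplane at which all $a_r\cdot p\ne0$, including points outside $\Delta$.

Let $H_0$ be the given set of rows. By independence, the equations $\mathbf 1\cdot p=1$ and $a_r\cdot p=0$, $r\in H_0$, define a line with direction $t$. Let $Z\supseteq H_0$ be the set of answers $r$ for which $a_r\cdot p$ vanishes on the whole line. Choose $p^*$ on the line with $a_r\cdot p^*\ne0$ for all $r\notin Z$, and put $p_\varepsilon=(1-\varepsilon)p^*+\varepsilon\bar p$.

For $r\in Z$ we have $a_r\cdot p_\varepsilon=\varepsilon\,a_r\cdot\bar p$. For $r\notin Z$, $a_r\cdot p_\varepsilon$ has a non-zero limit as $\varepsilon\to0$. Hence
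$$
0=\lim_{\varepsilon\downarrow0}\varepsilon^{N-2}\Phi(p_\varepsilon)=\sum_{H\subseteq Z}\frac{t_H(i)^2-t_H(j)^2}{\prod_{r\in H}a_r\cdot\bar p}.
$$
Every row in $Z$ is orthogonal to $t$. So $t_H=\beta_Ht$ for $H\subseteq Z$, with scalars $\beta_H$ and $\beta_{H_0}\ne0$. All the denominators are positive, so the last sum is a positive multiple of $t(i)^2-t(j)^2$. ∎

**Proof of Theorem 1.** Clearly (b) implies (a).

Assume (a). Since $A$ has rank $N$, there are $N-1$ rows that are independent on $E$, say $a_1,\dots,a_{N-1}$. Let $t_l$ span the common kernel in $E$ of those with index other than $l$. These vectors form a basis of $E$, and by Lemma 1 they can be scaled to sign vectors.

Suppose that some row $a$ has $\beta=a\cdot t_l\ne0$ and $\gamma=a\cdot t_m\ne0$, where $l\ne m$. Then $a$ and the $a_k$ with $k\le N-1$, $k\ne l,m$, are $N-2$ rows that are independent on $E$. Their common kernel is spanned by $\gamma t_l-\beta t_m$. Since $t_l\ne\pm t_m$, this vector has an entry of modulus $|\gamma-\beta|$ and an entry of modulus $|\gamma+\beta|$. These numbers differ, which contradicts Lemma 1.

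Each row is thus orthogonal to all but at most one of the $t_l$. Put $r$ in $\mathcal R_l$ if $a_r\cdot t_l\ne0$, and put the constant rows in $\mathcal R_1$. For $r\in\mathcal R_l$ we can write $a_r=\tilde y_r\pi_l+\tilde z_r(\mathbf 1-\pi_l)$. The coefficients are non-negative, since $\pi_l$ takes both the values 0 and 1. Moreover,
$$
0=\mathbf 1\cdot t_l=\sum_ra_r\cdot t_l=d_l\sum_{r\in\mathcal R_l}(\tilde y_r-\tilde z_r).
$$
So $\tilde y$ and $\tilde z$ have the same sum $\alpha_l$ over $\mathcal R_l$, and it is positive because $l\in\mathcal R_l$. The rows in $\mathcal R_l$ add up to $\alpha_l\mathbf 1$, so $\sum_l\alpha_l=1$. Dividing $\tilde y$ and $\tilde z$ by $\alpha_l$ gives (c).

Assume (c). For $v=\sum_lx_lt_l$ we have
$$
\mathcal I_p(v)=\sum_lF_lx_l^2,\qquad F_l=\alpha_ld_l^2\sum_{r\in\mathcal R_l}\frac{(y_r-z_r)^2}{u_ly_r+(1-u_l)z_r},
$$
and $F_l>0$ since $A$ has rank $N$. Hence $C(p)=\sum_lt_lt_l'/F_l$. All its diagonal entries equal $\sum_l1/F_l$, which gives (b).

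Finally, we have the identity
$$
\frac{u(1-u)(y-z)^2}{uy+(1-u)z}=(1-u)y+uz-\frac{yz}{uy+(1-u)z}.
$$
Summing over $\mathcal R_l$ gives $u_l(1-u_l)F_l\le\alpha_ld_l^2$, with equality if all $y_rz_r=0$. This proves (1). ∎

**Proof of Corollary 1.** A sign vector with sum zero has even length, which gives (i).

Let $L$ be the question given to the respondent and $Y$ her reply. Then $L$ is independent of $T$, and $R$ depends on $T$ only through $(L,Y)$. Hence $I[T;R]\le I[T;Y\mid L]\le1$, which gives (ii).

For (iii), a non-constant row in $\mathcal R_l$ can be a multiple of an indicator only if $\pi_l$ is an indicator and the row is a multiple of $\pi_l$ or $\mathbf 1-\pi_l$. Each class contains a non-constant row, and its rows have a constant sum, so both kinds occur. In the pair method the sets are the pairs, which are closed under complements only for $N=4$. The complete design has $\frac12\binom N{N/2}$ lists, which exceeds $N-1$ for $N\ge6$. ∎

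**Proof of Proposition 1.** Put
$$
G=B\Big(\sum_lw_lB'\mathbf 1_{S_l}\mathbf 1_{S_l}'B\Big)^{-1}B' .
$$
The normal equations give $\hat p-p=\sum_lc_l(\hat u_l-p(S_l))$ with $c_l=w_lG\mathbf 1_{S_l}$. Fix $i$ and $j$, and let $\gamma_l=c_l(i)^2-c_l(j)^2$. Then
$$
\operatorname{Var}[\hat p_i]-\operatorname{Var}[\hat p_j]=\sum_l\frac{\gamma_l}{n_l}\,p(S_l)\big(1-p(S_l)\big),
$$
which shows that the condition is sufficient.

If this expression vanishes on $\Delta$, its second derivative in a direction $v\in E$ gives $\sum_l\gamma_lv(S_l)^2/n_l=0$. For $v=Ge_i$ we have $v(S_l)=c_l(i)/w_l$. Subtracting the equation for $v=Ge_j$ from that for $v=Ge_i$ gives
$$
\sum_l\frac{\gamma_l^2}{n_lw_l^2}=0 .
$$
So all $\gamma_l$ vanish. For odd $N$, the only multiple of a sign vector in $E$ is zero, and the $c_l$ cannot all be zero since $\hat p$ is unbiased. ∎

**Proof of Theorem 2.** Fix a sign basis, and put $s_l=2\pi_l-\mathbf 1$ and $x_l=t_l-s_l$. The entries of $s_l$ lie in $[-1,1]$, so each non-zero entry of $x_l$ has the same sign as that of $t_l$. Thus
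$$
\|x_l\|_1=x_l\cdot t_l=N-2d_l,\qquad x_l\cdot t_m=t_l\cdot t_m\quad(m\ne l).\tag{4}
$$
Moreover $N|2\bar u_l-1|=|x_l\cdot\mathbf 1|\le N-2d_l$. This means that $d_l/N\le\bar u_l\le1-d_l/N$, and therefore
$$
\kappa_l^2\ge\frac{N-d_l}{N^2d_l},\tag{5}
$$
with equality only if all non-zero entries of $x_l$ have the same sign. The right-hand side is strictly decreasing in $d_l$.

*(a)* By (4), $d_l\le N/2$. So $\kappa_l\ge1/N$, and (3) gives the bound. Equality forces $x_l=0$ for all $l$. By (4), the vectors $\mathbf 1,t_1,\dots,t_{N-1}$ are then the rows of a Hadamard matrix. Conversely, the Hadamard system has $\kappa_l=1/N$.

*(b)* If $t_l$ and $t_m$ are both $+1$ at $k$ parties, then $t_l\cdot t_m=4k-N\equiv2\pmod4$. By (4), $\|x_l\|_1\ge2$, that is, $d_l\le N/2-1$. Now (5) and (3) give the bound. The conference system has $d_l=|S_l|=N/2-1$ and attains it.

Suppose conversely that a sign basis attains the bound. Then each $x_l$ has $\|x_l\|_1=2$ and entries of one sign, and (4) gives $|x_l\cdot t_m|=2$ for all $m$. So every $t_m$ is constant on the support of $x_l$. Since the $t_m$ span $E$, this support is a single party $i_l$. After replacing $t_l$ by $-t_l$ where necessary, we have
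$$
t_l(i_l)=1,\qquad s_l=t_l-2e_{i_l}.
$$

Every $v\in E$ satisfies $(N-2)v=\sum_l(s_l\cdot v)\,t_l$. Let $\nu_i$ be the number of $l$ with $i_l=i$, and let $\tau_i=\sum_lt_l(i)$. Taking $v=e_i-\bar p$ and reading off entry $i$ gives
$$
(N-2)\Big(1-\frac1N\Big)=\sum_l\Big(s_l(i)+\frac2N\Big)t_l(i)=N-1-2\nu_i+\frac{2\tau_i}N .
$$
Hence $\tau_i=N\nu_i-(N-1)$. Since $\tau_i\le N-1$, we get $\nu_i\le1$. So the $i_l$ are distinct. The one remaining party, $\infty$, has $\tau_\infty=-(N-1)$, which means that $t_l(\infty)=-1$ for all $l$.

Form the matrix whose row $i_l$ is $t_l-e_{i_l}$ and whose row $\infty$ is $\mathbf 1-e_\infty$. It has zero diagonal and $\pm1$ elsewhere. For $l\ne m$, (4) gives $t_l\cdot t_m=2t_m(i_l)=2t_l(i_m)$. Therefore
$$
(t_l-e_{i_l})\cdot(t_m-e_{i_m})=0,\qquad (t_l-e_{i_l})\cdot(\mathbf 1-e_\infty)=-1-t_l(\infty)=0 .
$$
So it is a conference matrix. ∎

**Proof of Theorem 3.** The cycle gives existence for all even $N$, so we may assume that $N$ is large. It suffices to construct a system on $N-1$ parties with $\sum_l\kappa_l\le1+O(N^{-1/16})$.

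We use the following consequence of Craigen's theorem [5], see [2, Lemma 5]: there is a constant $c$ such that, for all large $x$, the interval $[x-cx^{2/5},x]$ contains the order of a Hadamard matrix. Recall also that every power of 2 is such an order.

Let $d$ be the power of 4 with $N^{3/8}\le d<4N^{3/8}$. Let $w$ be the largest Hadamard order for which $M:=wd/2\le N-16d^{3/2}$, and put $\rho=N-M$. Then $\rho$ is even, and
$$
w\asymp N^{5/8},\qquad 16d^{3/2}\le\rho\le16d^{3/2}+O(dw^{2/5})=O(N^{5/8}).\tag{6}
$$

*Step 1: the base.* Divide $M$ parties into $w$ cells of size $d/2$. One party is $\infty$, and the $w-1$ cells that do not contain it are called ordinary.

Take Hadamard matrices of orders $w$ and $d/2$ with constant first rows. Their Kronecker product has $M-w$ rows whose second factor is non-constant, and these sum to zero on every cell. Choose the sign of each so that it is $-1$ at $\infty$, and pair it with the set on which it is $+1$. These are the *long* pairs, with lists of size $M/2$.

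Next take the cycle system on the ordinary cells. Regard its lists as unions of two cells, and its vectors as constant on cells and equal to $-1$ on the cell of $\infty$. These are the $w-1$ *short* pairs, with lists of size $d$.

All these vectors have sum zero and are $-1$ at $\infty$. A long vector sums to zero on each short list. A short vector is orthogonal to $\mathbf 1$ and to the long vectors, so it sums to zero on each long list. We thus have a tight system on the set $V_0$ of the $M-1$ parties other than $\infty$. At any party in an ordinary cell, each sign is taken by at least $(w-2)/2$ short vectors.

*Step 2: the pieces.* The following tight systems have all lists of size $d$: the Hadamard system of order $2d$, the product of those of orders $4$ and $d$, and the product of two of order $2\sqrt d$. They have $m_1+1$, $m_2+1$ and $m_3+1$ points, where
$$
m_1=2d-2,\qquad m_2=3d-4,\qquad m_3=4d-4\sqrt d .
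$$
We claim that $\rho$ is a combination of $m_1,m_2,m_3$ with non-negative integer coefficients. Modulo $m_1$ we have $2m_2\equiv-2$ and $m_3\equiv-2(2\sqrt d-2)$. Choose $0\le j<d-1$ with $j\equiv-\rho/2\pmod{d-1}$, and write $j=x+y(2\sqrt d-2)$ with integers $0\le x\le2\sqrt d$ and $0\le y\le\sqrt d$. Then
$$
\rho-2xm_2-ym_3\equiv\rho+2j\equiv0\pmod{m_1}.
$$
The left-hand side is non-negative, since $2xm_2+ym_3\le16d^{3/2}\le\rho$. This proves the claim.

We can therefore choose systems of these three kinds, called *pieces*, on sets $V_1,\dots,V_K$ with $\sum_k(|V_k|-1)=\rho$. Here $K=O(\rho/d)=O(N^{1/4})$.

*Step 3: joining the pieces to the base.* In piece $k$, discard one pair. Let $f_k$ be its vector and $o_k$ a point of its list. By tightness, $f_k(o_k)=1$ and $f_k$ sums to zero on $V_k\setminus\{o_k\}$. Identify $o_1,\dots,o_K$ with distinct parties in ordinary cells, and keep all other points distinct. The set $V=V_0\cup\dots\cup V_K$ then has $N-1$ elements.

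Match each remaining pair $(P,g)$ of piece $k$ with a short pair $(S,h)$ satisfying
$$
h(o_k)=-g(o_k),\tag{7}
$$
in such a way that different pairs of the same piece are matched with different short pairs. This is possible because $(w-2)/2\ge4d$ for large $N$. Define new pairs on $V$ as follows.

- A pair $(S,h)$ of the base becomes $(S^*,h^*)$. Here $S^*$ is the union of $S$ and all lists $P$ matched with it. The vector $h^*$ equals $h$ on $V_0$ and $h(o_k)f_k$ on each $V_k$.
- A remaining pair $(P,g)$ of piece $k$, matched with $(S,h)$, becomes $(P,g^*)$. The vector $g^*$ equals $g$ on $V_k$ and $-h^*$ elsewhere. By (7), $g^*=-h$ on all of $V_0$.

This gives $M-1+\rho=N-1$ pairs. Their vectors have the sums $h^*(V)=1$ and $g^*(V)=-1+(1-g(o_k))=\pm1$.

The union that defines $S^*$ is disjoint. Indeed, it contains at most one list from each piece, and different pieces are disjoint. A point common to $S$ and $P$ would have to be $o_k$, and tightness would then give $h(o_k)=g(o_k)=1$, contrary to (7).

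It remains to compute the sums of the new vectors over the new lists. On $V_k$, every new vector equals $\pm f_k$, except for the vectors $g^*$ from piece $k$, which equal $g$. So a list $P$ has sum $d$ under its own vector and sum zero under every other new vector.

Now consider a list $S^*$. For any base vector $h$ we get $h^*(S^*)=h(S)$, which is $|S|$ if $h$ belongs to $S$ and zero otherwise. If $(P,g)$ is matched with the pair containing $S$, then
$$
g^*(S^*)=g^*(S)+g^*(P)=-d+d=0 .
$$
If it is matched with another pair, then $g^*$ sums to zero on $S$ and on every list joined to $S$. The new pairs therefore form a system.

*Step 4: the margin.* The long lists are unchanged and have $d_l=M/2$. So each has $\kappa_l\le1/M$, and together they contribute at most 1.

Every other list has $d_l=d$ and size $j_ld$ for some integer $j_l\ge1$. Hence
$$
\kappa_l\le\frac{\sqrt{j_ld/N}}{d}\le\frac{j_l}{\sqrt{dN}} .
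$$
Each of the $w-1$ short lists is counted once in $\sum_lj_l$, and each of the $\rho$ lists $P$ is counted twice. By (6),
$$
\sum_l\kappa_l\le1+\frac{w+2\rho}{\sqrt{dN}}=1+O(N^{5/8-11/16})=1+O(N^{-1/16}).
$$
With weights proportional to $\kappa_l$ we have $C_{11}(\bar p)=(\sum_l\kappa_l)^2$, which gives the stated bound. Together with Theorem 2(a), it shows that $\sigma_N\to1$. ∎

## B Tables

| Cell | List | $u_l$ |
|---|---|---|
| SD | MP, C, V, KD | 0.233 |
| MP | SD, C, S, FI | 0.539 |
| C | SD, MP, FP, M | 0.477 |
| V | S, FP, SD, KD | 0.539 |
| S | V, FP, MP, FI | 0.203 |
| FP | V, S, C, M | 0.669 |
| KD | FI, M, SD, V | 0.450 |
| FI | KD, M, MP, S | 0.650 |
| M | KD, FI, C, FP | 0.200 |

**Table 1.** The nine lists, with their support computed from the election figures in [9, Table 1].

| | Grid, 2014 | Complete, 2014 | Grid, uniform | Complete, uniform |
|---|---|---|---|---|
| Number of lists | 9 | 126 | 9 | 126 |
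| $n\operatorname{Var}[\hat p_i]$ | 1.093 | 0.734 | 1.215 | 0.810 |
| $I[T;R]$, in bits | 0.90 | 0.93 | 0.97 | 1.00 |
| Least privacy retained by an SD supporter, in bits | 1.36 | 1.07 | 2.00 | 2.32 |

**Table 2.** The grid design with equal weights and the estimator (2), and the complete design with least squares. The last row is $\min_r\big(-\log_2\mathbb P(T=\mathrm{SD}\mid R=r)\big)$. The entropy figures for the complete design are taken from [9, Table 3].
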